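# Learning Smallest Path Queries on Graph Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how small a path query can be made while agreeing with the nodes that a user has marked positive or negative. The learner of Bonifati, Ciucanu, and Lemay picks a path for each positive node and then generalizes these paths by merging automaton states. We ask how many states generalization can save, and how much of this saving an algorithm can be guaranteed to find. The answer is an exact threshold, given by the number $D$ of nodes reachable from the positive examples. The best query without Kleene star is within a factor $D$ of the smallest consistent query, and its size is computable in polynomial space. For every fixed $D\ge 2$, the factor $D-\epsilon$ is NEXPTIME-hard, even with one positive and one negative example. In terms of the total number $N$ of nodes, the factor $N$ is attainable in polynomial space and $N-N^{\epsilon}$ is NEXPTIME-hard. On deterministic graphs with one example of each sign, the same threshold $D$ separates polynomial time from NP-hardness.

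## 1. INTRODUCTION

A path query is a regular language, and it selects the nodes of an edge-labeled graph from which some word of the language can be read. Bonifati, Ciucanu, and Lemay [6] proposed to infer such queries from labeled nodes. Their algorithm finds, for each positive node, its *smallest consistent path* (SCP), the first word readable from that node and from no negative node. It then *generalizes*: it merges states of an automaton for these words as long as no negative node becomes selected.

Consider a tram line with stops $\nu_1,\dots,\nu_m$ and a cinema at the last stop, together with a circular tram line that has no cinema. The user marks $\nu_1$ positive and a stop of the circular line negative. The two phases produce

$$tram^{m-1}\cdot cinema \qquad\text{and}\qquad tram^*\cdot cinema .$$

The first query has $m+1$ states and the second has two, so generalization saves a factor proportional to the size of the graph.

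In general the outcome depends on the paths chosen and on the order of the merges. A better learner might choose longer paths that merge well, or build its automaton in another way altogether. How far from the smallest consistent query do we stay if we never generalize, and can any learner promise to get closer?

Let $N$ be the number of nodes, and let $D\le N$ be the number of nodes reachable from the positive examples. As in [6], the size of a query is the number of states of its canonical deterministic automaton. Our contributions are the following.

- We show that generalization saves at most a factor $D$, however many examples there are. We give a polynomial-space algorithm for the size of the best query without Kleene star. With one positive example this query is the SCP. With many, the disjunction of the SCPs can be off by a factor $\Omega(N^2)$, and a different construction is needed.
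- We prove that the factor $D-\epsilon$ is NEXPTIME-hard for every fixed $D\ge2$, and that so is the factor $N-N^\epsilon$. Two examples and five edge labels suffice. Unless EXPTIME = NEXPTIME, no exponential-time learner therefore improves on the guarantee of one that never generalizes. Adding a size bound raises consistency checking from PSPACE-complete to NEXPTIME-complete.
- We obtain the same threshold for polynomial time. On deterministic graphs with one example of each sign, the SCP gives the factor $D$, and $D-\epsilon$ is NP-hard.
- We show that the jump to NEXPTIME depends on measuring queries as automata. The length of a shortest consistent *regular expression* can be computed exactly in polynomial space.

**Organization.** Section 2 fixes the notation. Section 3 treats queries without Kleene star and proves the upper bounds. Section 4 proves the matching lower bounds. Section 5 lists open questions.

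### Related work

Deciding whether *some* path query is consistent with a sample is PSPACE-complete [6, Lemma 3.2], by techniques from the study of definability [1]. Fitting problems have since been studied for conjunctive regular path queries [5] and for tree-shaped queries with reachability [12]. We keep the original query class and ask for its smallest consistent member.

For samples of words, finding a smallest consistent DFA is NP-hard [11]. It is hard to approximate within any polynomial of the optimum [16] and, unless NP = RP, within $n^{1-\epsilon}$ for sample size $n$ [7]. These bounds use many examples and concern a problem in NP. They say nothing about learners that have the resources needed to check consistency on graphs.

The closest result we know is due to Martens [15]. Given two DFAs, he shows that it is NP-complete to decide whether some small DFA has a language contained in exactly one of theirs. Our problem on deterministic graphs with two examples is a one-sided form of his. We determine its exact approximability for each fixed size of the positive side, starting at two nodes. We know of no earlier approximation threshold for this problem, nor of a NEXPTIME lower bound for general graphs.

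We borrow several tools. The multi-prover system of Section 4.2 is a version of the one that Feige introduced for set cover [8]. Checking computation transcripts with small automata is classical [19, 14]. Our reduction passes through the task of finding a path with few distinct labels, studied for explicit graphs in [13]. Algorithm 1 resembles the token games for directed Steiner networks [10].

## 2. GRAPH DATABASES AND QUERIES

We follow the definitions of [6] and add the quantities to be optimized.

**Graphs and paths.** A *graph* over an alphabet $\Sigma$ is a pair $G=(V,E)$ with $V$ finite and $E\subseteq V\times\Sigma\times V$. We put $N=|V|$. The graph is *deterministic* if no node has two outgoing edges with the same label. The set $paths(\nu)$ consists of the words spelled by walks starting at $\nu$, including the empty word. For $Y\subseteq V$, the set $Y\cdot a$ consists of the ends of the $a$-edges leaving $Y$.

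**Queries.** A *query* is given by a DFA $A$, whose transition function may be partial. It *selects* $\nu$ if $L(A)\cap paths(\nu)\neq\emptyset$. A state selects $\nu$ if the automaton started in that state does. The *size* of a query is the least number of states of a DFA for its language. A query is *finite* if its language is finite. Equivalently, it can be written without Kleene star, or its smallest DFA is acyclic.

**Samples.** A *sample* $S$ consists of a set $S_+$ of positive nodes and a set $S_-$ of negative nodes. Unless stated otherwise, $S_+\ne\emptyset$. A query is *consistent* with $S$ if it selects all of $S_+$ and none of $S_-$, and $S$ is consistent if such a query exists. The SCP of $\nu\in S_+$ is the least word, by length and then lexicographically, that is a path of $\nu$ and of no negative node. The *reach* $D$ of $S$ is the number of nodes reachable from $S_+$, including $S_+$ itself.

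**Optimal sizes.** We write $\mathrm{opt}$ for the least size of a consistent query and $\mathrm{fin}$ for the least size of a consistent finite query. The *$\rho$-approximation problem* takes a graph, a consistent sample, and an integer $s$ in binary. One must accept if $\mathrm{opt}\le s$ and reject if $\mathrm{opt}>\rho s$. Any learner that always returns a consistent query of size at most $\rho\cdot\mathrm{opt}$ solves this problem. Hardness refers to polynomial-time many-one reductions.

## 3. LEARNING WITHOUT GENERALIZATION

We first bound the cost of giving up the Kleene star (Section 3.1). We then find the best finite query (Section 3.2) and collect the upper bounds (Section 3.3).

### 3.1 Removing the Kleene star

With one positive example, $\mathrm{fin}$ is the length of the SCP plus one, because an acyclic automaton accepting a word of length $\ell$ has at least $\ell+1$ states.

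With more examples, the SCPs can be a poor choice. Take a chain spelling $a^mb$. For each $d\in\{1,\dots,m\}$, add two positive nodes that enter the chain by an edge labeled $c_d$, one at its start and one $d$ steps later. Let the negative node have a loop for every letter but $b$. Then $N=3m+3$, and $(a+c_1+\dots+c_m)^*b$ is a consistent query of size 2. The SCPs are the words $c_da^mb$ and $c_da^{m-d}b$. Their disjunction has the distinct residuals $\{a^jb,a^{j-d}b\}$ for $1\le d\le j\le m$, so its size is $\Omega(N^2)$.

We avoid this loss by letting all positive examples share one countdown.

**Lemma 3.1** *For every consistent sample of reach $D$,*
$$\mathrm{opt}\le\mathrm{fin}\le D\cdot(\mathrm{opt}-1)+1 .$$

PROOF. The first inequality is immediate. For the second, let $A$ be a consistent DFA with $\mathrm{opt}$ states and initial state $r_0$. Deleting the transitions that leave final states, and then merging these states, does not change which nodes are selected. We may thus assume a single final state $f$ with no outgoing transition.

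For a state $r$ and a node $\nu$ reachable from $S_+$, let $d(\nu,r)$ be the length of a shortest word of $paths(\nu)$ accepted from $r$, or $\infty$ if there is none. Let $\Delta_r$ be the set of finite values $d(\nu,r)$. Then $|\Delta_r|\le D$ and $\Delta_f=\{0\}$.

Define a DFA $B$ on the pairs $(r,d)$ with $d\in\Delta_r$. Its initial state is $(r_0,\max\Delta_{r_0})$ and its final state is $(f,0)$. For each transition $r\xrightarrow{a}r'$ of $A$, put
$$(r,d)\xrightarrow{a}(r',d'),\qquad d'=\max\{e\in\Delta_{r'}\mid e<d\},$$
whenever this set is nonempty. The automaton $B$ is acyclic and has at most $D(\mathrm{opt}-1)+1$ states. Since $L(B)\subseteq L(A)$, it selects no negative node.

We show by induction on $d(\nu,r)$ that the state $(r,d)$ selects $\nu$ whenever $d(\nu,r)\le d$. If $d(\nu,r)=0$, the state is $(f,0)$. Otherwise there are an edge $(\nu,a,\nu')$ and a transition $r\xrightarrow{a}r'$ with $d(\nu',r')=d(\nu,r)-1<d$. Hence $(r,d)$ has an $a$-transition to some $(r',d')$ with $d'\ge d(\nu',r')$, and this state selects $\nu'$ by induction. In particular, the initial state selects every positive node. ▫

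### 3.2 Learning algorithm

An *obligation* is a pair $(X,Y)$ of sets of nodes with $X\neq\emptyset$. A state *meets* it if it selects all of $X$ and none of $Y$. The nondeterministic Algorithm 1 guesses an acyclic automaton one state at a time, and remembers only the obligations left for later states.

**Algorithm 1** Testing for a small finite query.

**Input:** graph $G$, sample $S$, integer $s$

1. Let $O$ be the multiset $\{(S_+,S_-)\}$.
2. While $O\neq\emptyset$, for at most $s$ rounds:
   - Remove a nonempty collection of obligations from $O$, and let $(X,Y)$ be their componentwise union.
   - If $Y=\emptyset$, end the round.
   - Otherwise, choose one outgoing edge for every node of $X$, and reject if some node has none.
   - For each letter $a$ on a chosen edge, add $(X_a,\,Y\cdot a)$ to $O$, where $X_a$ is the set of ends of the chosen $a$-edges.
3. Accept if $O=\emptyset$.

**Lemma 3.2** *Algorithm 1 uses polynomial space, and it has an accepting computation iff $\mathrm{fin}\le s$.*

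PROOF. The sum of $|X|$ over the obligations in $O$ never increases, so $O$ has at most $|S_+|$ members. This gives the space bound.

Given an accepting computation, go through its rounds backwards and create one state per round. We maintain that each obligation currently in $O$ is met by a state already created. If $Y=\emptyset$, create a final state. Otherwise, create a non-final state whose $a$-transition leads to a state meeting $(X_a,Y\cdot a)$, for each chosen letter $a$. In both cases the new state meets $(X,Y)$, and hence all obligations removed in that round. We end with a consistent acyclic DFA with at most $s$ states.

Conversely, take such a DFA. Keep each obligation assigned to a state that meets it, beginning with the initial state, and visit the states in topological order. At a state $r$ that has obligations, spend one round on all of them. If $Y\neq\emptyset$, then $r$ is not final. Each $\nu\in X$ therefore has an edge $(\nu,a,\nu')$ such that the $a$-successor of $r$ selects $\nu'$. Choose these edges, and assign $(X_a,Y\cdot a)$ to that successor, which meets it. After at most $s$ rounds, $O$ is empty. ▫

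### 3.3 Upper bounds

**Theorem 3.3**

1. *The $D$-approximation problem is solvable in polynomial space. A consistent finite query of size at most $D\cdot\mathrm{opt}$ can be built in exponential time.*
2. *On deterministic graphs with one positive and one negative example, such a query can be built in polynomial time.*
3. *Deciding whether $\mathrm{opt}\le s$ is in NEXPTIME, and in NP under the restrictions of item 2.*

PROOF. (1) By Lemma 3.1, it suffices to accept iff $\mathrm{fin}\le Ds$. Lemma 3.2 and Savitch's theorem put this test in PSPACE. A breadth-first search through the exponentially many values of $O$ finds an accepting computation with the fewest rounds, and the proof of Lemma 3.2 turns it into a query.

(2) Return the SCP. It is found by breadth-first search on pairs formed by the node reached from the positive example and the node, if any, reached from the negative one.

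(3) Guess a DFA with at most $s$ states and evaluate it on $G$. Under the restrictions of item 2, a consistent sample has $\mathrm{opt}\le N(N+1)$, so a polynomial guess suffices. ▫

Section 4 shows that all three bounds are tight. For comparison, suppose that queries are measured by the *length* of a regular expression, that is, the number of vertices of its syntax tree.

**Proposition 3.4** *Given $G$, $S$, and $s$ in binary, deciding whether a consistent regular expression of length at most $s$ exists is PSPACE-complete.*

PROOF. Associate with an expression the relation of all node pairs joined by a word of its language. The expression selects the domain of this relation. Disjunction, concatenation, and star correspond to union, composition, and reflexive transitive closure.

Guess at most $s$ operations on a stack of relations. An operation pushes the relation of a letter or of the empty word, closes the top relation, or replaces the top two by their union or by their composition in either order. Evaluating larger subexpressions first keeps the stack height at most $1+\log_2 s$ [18], so polynomial space suffices.

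For hardness, an SCP has length less than $N2^N$, because it never repeats a pair formed by a node and a set of nodes. Thus for $s=4N^22^N$ the problem is consistency checking, which is PSPACE-hard [6]. ▫

## 4. LEARNING WITH GENERALIZATION

Lemma 3.1 is tight when a path of the positive node must sweep through almost all of an automaton $D$ times. We build instances in which $D$ sweeps are always required. They can share a noticeable part of their states only if a given two-prover game has a good strategy.

Section 4.1 relates query size to the number of distinct transitions in a run of a machine. Section 4.2 builds the machine from a game. Section 4.3 derives the lower bounds.

### 4.1 From machines to samples

A *machine* is a graph over $\{0,\mathtt t,\mathtt z\}$ whose nodes, called *configurations*, are bit strings of a common length. Its edges are called *transitions*. It is described by a Boolean circuit $\Phi$ of fan-in two that tests whether a triple $(c,\sigma,c')$ is a transition. There are two distinct configurations *start* and *stop*, and no transition leaves *stop*. A *run* is a walk from *start* to *stop*. A transition is *forced* if it is the only one leaving its source and the only one entering its target.

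Let $\Sigma=\{0,1,\mathtt t,\mathtt z,\#\}$. The *dial* is the deterministic graph on $\{0,\dots,D-1\}$ with

- an edge $(i,\mathtt t,i+1\bmod D)$ for every $i$;
- a loop labeled $\mathtt z$ at node $0$ only;
- loops labeled $0$, $1$, and $\#$ at every node.

A run is *admissible* if the word that it spells is a path of node $0$ of the dial.

The *block* of a transition $(c,\sigma,c')$ is the letter $\sigma$ followed by the values of all gates of $\Phi$ on this triple, inputs included. All blocks have the same length $\lambda\ge2$, and distinct transitions have distinct blocks. The *transcript* of a run is the concatenation of its blocks, followed by $\#$. A run is admissible iff its transcript is a path of node $0$.

**Lemma 4.1** *From $\Phi$ and $D$ one can build, in time polynomial in $\lambda$ and $D$, a graph over $\Sigma$ with $D+O(\lambda^2)$ nodes and a sample of reach $D$ with one example of each sign, such that:*

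1. *if some admissible run uses at most $m$ distinct transitions, then the sample is consistent and $\mathrm{opt}\le\lambda m+2$;*
2. *if every admissible run uses at least $m$ distinct forced transitions, then every consistent automaton, even a nondeterministic one, has at least $\lambda m$ states.*

*If the transitions of the machine are also given as a list, a deterministic graph and such a sample with properties 1 and 2 can be built in polynomial time.*

PROOF. Let $K$ be the set of transcripts of all runs, admissible or not. The graph is the disjoint union of the dial, whose node $0$ is positive, and a component with a negative node $\mu$ satisfying
$$w\notin paths(\mu)\iff\text{some prefix of } w\text{ is in }K. \tag{$*$}$$

For a word $w$ without $\#$, we have $w\#\in K$ iff the following conditions hold.

- The word is a nonempty concatenation of pieces from $\{0,\mathtt t,\mathtt z\}\{0,1\}^{\lambda-1}$.
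- In every piece, the input bits for $\sigma$ encode the first letter, each gate has the correct value, and the output is 1.
- Each bit of $c'$ in a piece equals the corresponding bit of $c$ in the next piece.
- The first $c$ is *start* and the last $c'$ is *stop*.

Taken gate by gate and bit by bit, these are $O(\lambda)$ conditions. Each is checked by a complete DFA over $\Sigma\setminus\{\#\}$ with $O(\lambda)$ states, which counts positions modulo $\lambda$ and remembers a bounded number of letters.

Take the disjoint union of these DFAs. Add a sink with loops for all five letters, and a $\#$-edge from every rejecting state to the sink. Finally, add a node $\mu$ with a copy of every edge that leaves an initial state. Every word without $\#$ is a path of $\mu$. A word $w\#w'$, with no $\#$ in $w$, is a path of $\mu$ iff some DFA rejects $w$. This proves $(*)$.

(1) For each configuration $c$ on the given run, form the prefix tree of the blocks of the transitions leaving $c$ that the run uses. Identify the leaf for $(c,\sigma,c')$ with the root for $c'$. Make the root for *start* initial, and add a $\#$-transition from the root for *stop* to a new final state. The result is a DFA with at most $(m+1)+(\lambda-1)m+1=\lambda m+2$ states. Its language is contained in $K$ and contains the transcript of the given run, so it is consistent.

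(2) A consistent automaton $B$ accepts some path $w$ of node $0$. By $(*)$, the prefix of $w$ ending at its first $\#$ is the transcript of a run, and this run is admissible. Write $c_0,c_1,\dots$ for its configurations, and fix an accepting computation of $B$ on $w$.

Choose one occurrence of each of $m$ distinct forced transitions. If the $j$-th transition is chosen, mark the prefixes of $w$ of lengths $(j-1)\lambda,\dots,j\lambda-1$. We claim that the $\lambda m$ marked prefixes lead to distinct states of $B$.

Suppose that two of them lead to the same state, and delete the factor between them. The shorter word is accepted by $B$, so by $(*)$ it also begins with a transcript. The deleted length is therefore a multiple of $\lambda$, and the two prefixes belong to chosen transitions $j<j'$. The blocks before $j$ and after $j'$ are intact. Hence the spliced block describes a transition from $c_{j-1}$ to $c_{j'}$.

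The $j$-th transition is the only one leaving $c_{j-1}$, so $c_{j'}=c_j$. It is also the only one entering $c_j$, so transitions $j$ and $j'$ are equal. This contradicts their choice.

For the last statement, apply the construction in (1) to all transitions of the machine, which gives a DFA for $K$. Send each missing transition of a non-final state to the sink, delete the final state, and let $\mu$ be the initial state. This deterministic graph satisfies $(*)$, which is all that (1) and (2) use. ▫

### 4.2 From games to machines

A *game* consists of finite sets $\Omega$ of seeds, $U$ of questions, and $\Lambda$ of answers, two maps $\pi_0,\pi_1:\Omega\to U$, and a predicate $\mathrm{Acc}$ on $\Omega\times\Lambda\times\Lambda$. Its *value* is the maximum, over $f_0,f_1:U\to\Lambda$, of the fraction of seeds $\omega$ that satisfy
$$\mathrm{Acc}\big(\omega,\ f_0(\pi_0(\omega)),\ f_1(\pi_1(\omega))\big).$$
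We use two published results.

**(G1)** (Feige and Lovász [9], building on [4].) For every language $L$ in NEXPTIME there are games, one for each input $x$, of value 1 if $x\in L$ and at most $2^{-|x|}$ otherwise. Seeds, questions, and answers are bit strings of length polynomial in $|x|$. Given $x$, the functions $\pi_0,\pi_1,\mathrm{Acc}$ are computable in polynomial time.

**(G2)** (The PCP theorem [3, 2] with parallel repetition [17].) For every language $L$ in NP and every constant $\delta>0$, one can compute from $x$, in polynomial time, an explicit game of value 1 if $x\in L$ and at most $\delta$ otherwise.

**Default answers.** An answer $\star$ is a *default* if, for every seed, some accepted pair has $\star$ in the first position and some accepted pair has it in the second. This will keep our samples consistent.

A default can be added at little cost. Replace $\Omega$ by $\Omega\times\{1,\dots,J\}$, and let the questions ignore the second component $\tau$. Add new answers $\star,1,\dots,J$, and accept the pairs $(\star,\tau)$ and $(\tau,\star)$ in addition to the old ones. For fixed strategies and fixed $\omega$, the new rule applies to at most one $\tau$. Hence the value does not decrease, and it increases by at most $1/J$.

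**Passes and records.** Fix $D\ge2$ and let $k=\lceil\log_2D\rceil$. We play $k$ copies of the game. A *pass* is a number $i\in\{0,\dots,D-1\}$. If its binary digits are $i_1,\dots,i_k$, it plays the role of prover $i_j$ in copy $j$. Its question on $v\in\Omega^k$ is thus
$$\Pi_i(v)=\big(\pi_{i_1}(v_1),\dots,\pi_{i_k}(v_k)\big).$$
A *record* is a pair $(v,\ell)$, where $v\in\Omega^k$ and $\ell=(\ell_{j,0},\ell_{j,1})_{j\le k}$ satisfies $\mathrm{Acc}(v_j,\ell_{j,0},\ell_{j,1})$ for every $j$. We write $\ell|_i=(\ell_{1,i_1},\dots,\ell_{k,i_k})$ and $R=|\Omega|^k$.

**The machine.** Fix an integer $T\ge1$. Order $U^k$ and $\Omega^k$ lexicographically, with first elements $u^\circ$ and $v^\circ$ and with successors written $u+1$ and $v+1$. The main configurations are $in(i,u,\alpha,v)$ and $out(i,u,\alpha,v)$, for a pass $i$ and $u\in U^k$, $\alpha\in\Lambda^k$, $v\in\Omega^k$. The transitions are as follows, and carry the letter $0$ unless another label is given.

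- *Start.* From *start* to $in(0,u^\circ,\alpha,v^\circ)$, for every $\alpha$.
- *Skip.* From $in(i,u,\alpha,v)$ to $out(i,u,\alpha,v)$, if $\Pi_i(v)\ne u$.
- *Corridor.* For every record, a chain $(v,\ell,0)\to(v,\ell,1)\to\dots\to(v,\ell,T)$.
- *Entry.* For every record and pass $i$, from $in(i,\Pi_i(v),\ell|_i,v)$ to $(v,\ell,0)$.
- *Exit.* For every record and pass $i$, a chain through $D$ new configurations from $(v,\ell,T)$ to $out(i,\Pi_i(v),\ell|_i,v)$, spelling $\mathtt t^{D-i}\,\mathtt z\,\mathtt t^{i}$.
- *Advance.* From $out(i,u,\alpha,v)$, according to the first case that applies:
  - to $in(i,u,\alpha,v+1)$, if $v$ is not last;
  - to $in(i,u+1,\alpha',v^\circ)$ for every $\alpha'$, if $u$ is not last;
  - with the letter $\mathtt t$, to $in(i+1,u^\circ,\alpha',v^\circ)$ for every $\alpha'$, if $i<D-1$;
  - to *stop* otherwise.

A corridor does not store the pass, so different passes can share it. During a corridor, only the dial remembers the pass.

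All corridor transitions are forced. Let $Z$ be an upper bound on the number of other transitions. We can take for $Z$ a fixed polynomial in $D$ and $(|\Omega||U||\Lambda|)^k$, independent of $T$.

**Lemma 4.2** *Suppose that the game has a default answer.*

1. *The machine has an admissible run.*
2. *If the game has value 1, some admissible run uses at most $RT+Z$ distinct transitions.*
3. *If the game has value at most $\delta$, every admissible run uses at least $\big(D-\binom D2\delta\big)RT$ distinct forced transitions.*

PROOF. The word $\mathtt t^{D-i}\mathtt z\mathtt t^i$ can be read on the dial only from node $i$, and it leads back to $i$. By induction along an admissible run, the dial is therefore at $i$ whenever the machine is in a configuration $in(i,\dots)$ or $out(i,\dots)$. Moreover, a corridor entered from $in(i,u,\alpha,v)$ must be left by its exit for pass $i$, which leads to $out(i,u,\alpha,v)$.

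An admissible run thus goes through all triples $(i,u,v)$ in order. It chooses one answer $\alpha=g_i(u)$ for each pair $(i,u)$. For each pair $(i,v)$, it visits the corridor of exactly one record $(v,\ell_i(v))$, and
$$\ell_i(v)|_i=g_i(\Pi_i(v)). \tag{$\dagger$}$$
Conversely, any functions $g_i$ and records satisfying $(\dagger)$ define an admissible run.

(1) Let $g_i(u)=(\star,\dots,\star)$. Suitable records exist because $\star$ is a default.

(2) Let $f_0,f_1$ win on every seed. Put $g_i(u)=(f_{i_j}(u_j))_{j\le k}$. For each $v$, use in all passes the same record, given by $\ell_{j,b}=f_b(\pi_b(v_j))$. Then $(\dagger)$ holds, and only $R$ corridors are visited.

(3) Take distinct passes $i,i'$. After exchanging them if necessary, there is a $j$ with $i_j=0$ and $i'_j=1$. Fix all coordinates of $v$ other than $v_j$.

Now $\Pi_i(v)$ depends only on $\pi_0(v_j)$, so the $j$-th entry of $g_i(\Pi_i(v))$ equals $f_0(\pi_0(v_j))$ for some $f_0:U\to\Lambda$. In the same way, the $j$-th entry of $g_{i'}(\Pi_{i'}(v))$ equals $f_1(\pi_1(v_j))$ for some $f_1$. If $\ell_i(v)=\ell_{i'}(v)=\ell$, then by $(\dagger)$ these two entries are $\ell_{j,0}$ and $\ell_{j,1}$. As $(v,\ell)$ is a record, the strategies $f_0,f_1$ win on the seed $v_j$. This happens for at most a fraction $\delta$ of the seeds.

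Summing over the fixed coordinates, we get $\ell_i(v)=\ell_{i'}(v)$ for at most $\delta R$ tuples $v$. The number of distinct values in a list is at least its length minus the number of equal pairs. Hence the run visits at least $DR-\binom D2\delta R$ distinct corridors, each with $T$ forced transitions. ▫

### 4.3 Hardness results

**Theorem 4.3** *Fix $0<\epsilon<1$. The following hold over five edge labels, for consistent samples with one positive and one negative example.*

1. *For every fixed $D\ge2$, the $(D-\epsilon)$-approximation problem for samples of reach $D$ is NEXPTIME-hard.*
2. *For every fixed $D\ge2$, this problem is NP-hard on deterministic graphs.*
3. *When the reach is unrestricted, the $(N-N^\epsilon)$-approximation problem is NEXPTIME-hard.*

PROOF. We use one reduction with a parameter $0<\gamma\le1$. Put $\eta=\gamma/(2D)$ and $\delta=\gamma/D^2$. Start from a game whose value is either 1 or at most $\delta/2$, and add a default answer with $J=\lceil2/\delta\rceil$. The value is now either 1 or at most $\delta$.

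Build the machine with $T=\lceil(Z+2)/\eta\rceil$, apply Lemma 4.1, and set
$$s=\lambda(RT+Z+2)\le(1+\eta)\,\lambda RT .$$
By Lemmas 4.1 and 4.2, the sample is consistent. If the value is 1, then $\mathrm{opt}\le\lambda(RT+Z)+2<s$. If the value is at most $\delta$, then
$$\mathrm{opt}\ \ge\ \Big(D-\frac{D^2\delta}{2}\Big)\lambda RT\ =\ D(1-\eta)\lambda RT\ \ge\ D\,\frac{1-\eta}{1+\eta}\,s\ >\ (D-\gamma)\,s .$$
It remains to check the running time in each case. Finitely many short inputs $x$ can be treated separately.

(1) Take $\gamma=\epsilon$ and the games of (G1). The numbers $R$, $Z$, $T$ and the configurations have bit length polynomial in $|x|+\log D$. Each transition rule can be tested in time polynomial in the same quantity. We can therefore construct $\Phi$, the graph, and $s$ in polynomial time.

(2) Take $\gamma=\epsilon$ and the games of (G2), with soundness $\delta/2$. Since $k$ is constant, $R$, $Z$, and $T$ are polynomial in $|x|$, and the transitions of the machine can be listed in polynomial time. Use the deterministic graph of Lemma 4.1.

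(3) Take $\gamma=1$ and the games of (G1). As long as $D\le2^{|x|/3}$, we have $2^{-|x|}\le\delta/2$, and the graph has $N\le D+|x|^c$ nodes for a constant $c$ independent of $D$. Choose $D=|x|^{\lceil(c+1)/\epsilon\rceil}$. The reduction is still polynomial, and
$$N^\epsilon\ge|x|^{c+1}\ge N-D+1 .$$
Thus the gap $D-1$ is at least $N-N^\epsilon$. ▫

Following [6], call an unlabeled node *informative for size $s$* if two consistent queries of size at most $s$ disagree on it.

**Corollary 4.4** *With $s$ in binary, deciding whether $\mathrm{opt}\le s$ is NEXPTIME-complete for every fixed reach $D\ge2$, and is in PSPACE for $D=1$. Deciding whether a node is informative for size $s$, with $S_+$ allowed to be empty, is NEXPTIME-complete.*

PROOF. The first claim combines Theorems 3.3 and 4.3. For $D=1$, Lemma 3.1 gives $\mathrm{opt}=\mathrm{fin}$.

Informativeness is checked by guessing two automata. For hardness, remove the positive label in Theorem 4.3. The empty query is then consistent and does not select that node. Hence the node is informative for size $s$ iff the original sample has $\mathrm{opt}\le s$. ▫

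Labeling the whole graph does not help. In Theorem 4.3(3), add two nodes with edges carrying a sixth letter, one to node $0$ of the dial and one to $\mu$. Mark the first new node positive and all other nodes negative. This does not decrease $\mathrm{opt}$, and increases it by at most one. The strict inequality $\mathrm{opt}<s$ absorbs the extra state, and the constant $c$ absorbs the extra nodes.

The optimal queries in these reductions are large. We end with a simpler bound for polynomial-time learners, in which the optimum can be far smaller than the graph. It adds a pumping argument to the idea, used by Martens [15], of testing repeated copies of a truth assignment against different clauses.

**Proposition 4.5** *For every $0<\epsilon<1$, the $N^{1-\epsilon}$-approximation problem is NP-hard on deterministic graphs with one example of each sign, even when $s\le N^\epsilon$.*

PROOF. Take a CNF formula with $m$ variables and at most $m$ clauses, none of them empty. Fix an integer $c>2/\epsilon$ and find a prime $p$ with $m^c\le p\le2m^c$. List all clauses, with repetitions, as $C_0,\dots,C_{p-1}$.

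Let $K$ consist of the words $y_0\mathtt t\,y_1\mathtt t\cdots y_h\mathtt t\#$ in which each $y_j\in\{0,1\}^m$ satisfies $C_{j\bmod p}$, together with the word $\#$. It has a DFA with $O(pm)$ states. As in Lemma 4.1, turn this DFA into a deterministic component whose negative node satisfies $(*)$. The positive node starts a chain of $p$ edges labeled $\mathtt t$, with loops $0,1$ at every node and a loop $\#$ at the last. The sample is consistent, and $p\le N=O(pm)$.

If $y$ satisfies the formula, then $(y\mathtt t)^*\#$ is consistent and has size at most $s=m+2$.

Conversely, suppose that a consistent DFA has fewer than $p$ states. It accepts a word beginning with $y_0\mathtt t\cdots y_{p-1}\mathtt t\#\in K$. It is in the same state before $y_j$ and before $y_{j'}$, for some $0\le j<j'<p$. Repeating the factor between these positions $h$ times gives an accepted word in which $y_{j'}$ has index $j+h(j'-j)$. As $h$ varies, this index takes all values modulo $p$. By $(*)$, the assignment $y_{j'}$ satisfies every clause.

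An unsatisfiable formula therefore gives $\mathrm{opt}\ge p$. For large $m$, we have $p>N^{1-\epsilon}s$ and $s\le N^\epsilon$. ▫

## 5. CONCLUSIONS AND FUTURE WORK

We have determined how much generalization can reduce the size of a path query. It saves at most a factor $D$, and guaranteeing any better factor $D-\epsilon$ is as hard as finding the optimum. This hardness is NEXPTIME in general, and NP on deterministic graphs with one example of each sign. For a single positive example, the smallest consistent path alone already gives the best possible guarantee, unless the corresponding complexity classes collapse.

These are worst-case statements about size. They leave room for state merging to work well on real data and to improve accuracy on unlabeled nodes. It would be useful to identify classes of graphs on which a factor below $D$ can be guaranteed. We also leave open the exact threshold over a two-letter alphabet, and the threshold under binary semantics, where positive examples have different end nodes and the countdown of Lemma 3.1 does not apply directly.

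## 6. REFERENCES

[1] T. Antonopoulos, F. Neven, and F. Servais. Definability problems for graph query languages. In *ICDT*, 2013.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[3] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *J. ACM*, 45(1), 1998.

[4] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1, 1991.

[5] P. Barceló and M. Romero. The complexity of reverse engineering problems for conjunctive queries. In *ICDT*, 2017.

[6] A. Bonifati, R. Ciucanu, and A. Lemay. Learning path queries on graph databases. In *EDBT*, 2015.

[7] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In *FOCS*, 2014.

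[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[9] U. Feige and L. Lovász. Two-prover one-round proof systems: Their power and their problems. In *STOC*, 1992.

[10] J. Feldman and M. Ruhl. The directed Steiner network problem is tractable for a constant number of terminals. *SIAM J. Comput.*, 36(2), 2006.

[11] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3), 1978.

[12] B. Gortworst, C. Okulmus, M. Ortiz, and A.-Y. Turhan. Shapes from examples: Foundations of shape learning in recursive SHACL. arXiv:2607.27934, 2026.

[13] R. Hassin, J. Monnot, and D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *J. Comb. Optim.*, 14(4), 2007.

[14] D. Kozen. Lower bounds for natural proof systems. In *FOCS*, 1977.

[15] J. Martens. Deciding minimal distinguishing DFAs is NP-complete. arXiv:2306.03533, 2023.

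[16] L. Pitt and M. K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM*, 40(1), 1993.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[18] R. Sethi and J. D. Ullman. The generation of optimal code for arithmetic expressions. *J. ACM*, 17(4), 1970.

[19] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time: Preliminary report. In *STOC*, 1973.
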